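# A Short Proof of the Federated IPW-MLE Limit Theorem for a Correctly Specified Outcome Model

Claude

*Autonomous unpublished manuscript*

**Abstract**

Xiong et al. (2021) show that inverse propensity-weighted maximum likelihood estimation (IPW-MLE) can be carried out from summaries of separate data sets, with the same asymptotic inference as on the pooled records. Their theorem concerns a fixed number of data sets with stable propensity and outcome models, the outcome model being correctly specified. We give a short proof under the classical regularity conditions for maximum likelihood. Conditionally on covariates and treatments, the estimated weights are constants and the scores are independent with mean zero. One variance bound therefore replaces the asymptotic theory of two-step estimators, and the propensity estimate needs only to be consistent. The same argument proves their theorem for unweighted MLE, and it places no restriction on relative sample sizes.

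**Keywords:** Federated Inference, Hessian Weighting, Inverse Propensity Weighting, Two-Step Estimation

## 1 Introduction

Institutions that cannot exchange individual records can often exchange fitted coefficients and Hessians. An analyst then wants to know whether these summaries support the same confidence intervals as the records would. Xiong et al. (2021), whom we call XKPSVA, answer this question for causal inference with heterogeneous covariate distributions. Their central procedure, federated IPW-MLE, first combines local propensity fits. It uses the result to weight each local outcome likelihood, and then combines the weighted fits. Their Theorem 2 justifies this procedure for stable models with a correctly specified outcome density, and their Theorem 1 is the version with unit weights. We give one proof of both.

Two lines of earlier work are closest to ours. The first concerns aggregation. Hessian weighting is the aggregated estimating equation estimator of Lin and Xi (2011). Related equivalences between summary-level and individual-level analyses appear in Lin and Zeng (2010) and Liu et al. (2015). Debaly et al. (2025) give a compact formulation for a fixed number of sites, taking linear expansions with independent leading terms as an assumption. For federated IPW-MLE, obtaining such expansions is the main task, because every local fit depends on every data set through the shared propensity estimate.

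The second line concerns estimated weights. Wooldridge (2002, 2007) expands the weighted score in the parameters of the weighting model. He also shows that estimating the weights has no first-order effect under exogenous selection, which is the phenomenon at work here. Vazquez et al. (2026) treat federated weighting for missing data by stacking the estimating equations of both stages. We use instead a device familiar from the literature on balancing weights: condition on everything from which the weights were computed (Athey et al., 2018; Ben-Michael et al., 2021).

The proof in XKPSVA starts with the unweighted theorem, which is divided into cases and uses an almost sure representation. It then derives a two-step variance formula for each type of weight and repeats the aggregation argument, again in cases. The shortest alternative we can assemble from earlier work has three stages:

1. Apply the aggregation argument to obtain a root-$n$ rate for the propensity estimate.
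2. Insert that rate into Wooldridge's expansion of the weighted score.
3. Apply the aggregation argument to the outcome model.

Our proof replaces the first two stages by consistency and the single inequality (7). It uses no rate or influence function for the propensity estimate and no expansion in its parameter. It also makes no distinction between types of weights or between equal and unequal information matrices. The aggregation algebra and the conditioning device are both known. Our contribution is to show that together they suffice for the whole theorem. With unit weights, the proof reduces to the classical aggregation calculation.

Section 2 fixes the setting, Section 3 recalls the estimators, Section 4 states the results, and Section 5 concludes. The main proof is Appendix A.1. The other appendices treat extensions on which it does not depend.

## 2 Model, Assumptions, and Preliminaries

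This section gives the sampling model, the regularity conditions, and the two textbook facts that we use alongside the central limit theorem and Slutsky's theorem.

### 2.1 Model Setup

There are $D$ data sets, with $D$ fixed. Data set $k$ has index set $I_k$ and size $n_k$, and $n=\sum_k n_k$. The observations $Z_i=(X_i,W_i,Y_i)$ consist of covariates, a binary treatment, and an outcome. They are independent, and those in $I_k$ share a law whose expectation is $\mathbb E_k$. Covariate distributions may differ across data sets. All limits are taken as $\min_k n_k\to\infty$.

The outcome model is a conditional density $f(y\mid x,w,\beta)$ with $\beta\in\mathbb R^d$, and the propensity model is $e(x,\gamma)$. We write

$$\ell(z,\beta)=\log f(y\mid x,w,\beta),\qquad g=\nabla_\beta\ell,\qquad h=-\nabla_\beta^2\ell .$$

### 2.2 Parametric Models

Call a log-likelihood $m(z,\theta)$ on a compact parameter set $S$ *regular at* $\theta^*$ if the following hold for every $k$.

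1. The function $m$ is continuous in $\theta$, $\mathbb E_k\sup_S|m|<\infty$, and $\theta^*$ is the only maximizer of $\mathbb E_k m(Z,\theta)$.
2. On a closed ball $N\subset S$ centered at $\theta^*$, the function $m$ is twice continuously differentiable and $\mathbb E_k\sup_N(\|\nabla m\|^2+\|\nabla^2m\|)<\infty$. The matrix $-\mathbb E_k\nabla^2m(Z,\theta^*)$ is positive definite.

The set $S$ may depend on $k$, in which case pooled fits use the intersection.

**Assumption 1 (Stable and Correct Outcome Model).** *In every data set, $Y$ has conditional density $f(\cdot\mid X,W,\beta_0)$. The function $\ell$ is regular at $\beta_0$, and the identity $\int f\,dy=1$ can be differentiated twice under the integral at $\beta_0$.*

**Assumption 2 (Known or Stable Propensity Model).** *For some $\eta>0$, one of the following holds.*

1. *The true propensity is used, and it lies in $[\eta,1-\eta]$.*
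2. *The propensity is fitted using $w\log e(x,\gamma)+(1-w)\log(1-e(x,\gamma))$, which is regular at some $\gamma^*$. Uniformly in $x$ and in $\gamma$ near $\gamma^*$, we have $e\in[\eta,1-\eta]$ and $\nabla_\gamma e$ is bounded.*

Assumption 1 expresses Conditions 6 and 8 of XKPSVA, and the common value $\gamma^*$ expresses their Condition 5. The propensity model may be misspecified. In that case $\gamma^*$ is a common pseudo-true value, as in their Proposition 2.

**Remark 1.** Assumption 1 of XKPSVA lists bounded covariates, smoothness, interior parameters, and positive definite information. Their proofs then invoke classical single-sample likelihood theory and a uniform law of large numbers. We have written out the usual hypotheses behind those results: identification, domination, and differentiation under the integral (see Newey and McFadden, 1994). Some such reading is unavoidable. For example, take $Y\sim\mathcal N(\beta^2,1)$ with $0.9\le|\beta|\le2$ and $\beta_0=1$. The expected negative Hessian $6\beta^2-2$ is positive throughout, yet the data cannot distinguish $1$ from $-1$.

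### 2.3 Two Classical Facts

The following are Lemma 2.4 and Theorem 2.1 of Newey and McFadden (1994).

**Fact 1 (Uniform Law of Large Numbers).** *Let $a(z,\theta)$ be continuous in $\theta$ on a compact set, with $\mathbb E_k\sup_\theta\|a\|<\infty$. Then $\mathbb E_k a(Z,\theta)$ is continuous, and $n_k^{-1}\sum_{i\in I_k}a(Z_i,\theta)$ converges to it uniformly in probability.*

**Fact 2 (Convergence of Maximizers).** *Suppose random functions on a compact set converge uniformly in probability to a continuous, nonrandom function with a unique maximizer. Then their maximizers converge to that point in probability.*

## 3 Federated Estimators

We now recall the estimators of XKPSVA. Maximizers are chosen measurably. An expression that is undefined, for example because a matrix is singular, is assigned an arbitrary fixed value. The proof shows that this happens with probability tending to zero.

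### 3.1 Point Estimators

Given weights $\hat\varpi_i$ and a nonempty set $G\subset\{1,\dots,D\}$, define

$$L_G(\beta)=\sum_{k\in G}\sum_{i\in I_k}\hat\varpi_i\,\ell(Z_i,\beta),\qquad \hat\beta_G\in\arg\max L_G,\qquad \hat H_G=-\nabla^2L_G(\hat\beta_G).$$

We abbreviate $G=\{k\}$ to $k$. The federated and pooled estimators are

$$\hat\beta^{\rm fed}=\Big(\sum_k\hat H_k\Big)^{-1}\sum_k\hat H_k\hat\beta_k,\qquad \hat\beta^{\rm pool}=\hat\beta_{\{1,\dots,D\}}. \tag{1}$$

MLE uses $\hat\varpi_i=1$. Applying (1) to the unweighted propensity likelihood defines $\hat\gamma^{\rm fed}$ and $\hat\gamma^{\rm pool}$.

IPW-MLE uses the weights for the average treatment effect (ATE) or for the effect on the treated (ATT), which are respectively

$$\hat\varpi_i=\frac{W_i}{\hat e_i}+\frac{1-W_i}{1-\hat e_i}\qquad\text{and}\qquad \hat\varpi_i=W_i+\frac{(1-W_i)\hat e_i}{1-\hat e_i}. \tag{2}$$

Here $\hat e_i$ is the true propensity under Assumption 2.1. Otherwise it is $e(X_i,\hat\gamma^{\rm fed})$ in the local fits and $e(X_i,\hat\gamma^{\rm pool})$ in the pooled fit.

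### 3.2 Variance Estimators

Averaging local sample means with weights $n_k/n$ produces a mean over all observations. Thus both $\hat V^{\rm fed}$ and $\hat V^{\rm pool}$ have the form

$$\hat V=\hat A^{-1}(\hat B-\hat M)\hat A^{-1},\qquad \hat A=\frac1n\sum_i\hat\varpi_i\,h(Z_i,\tilde\beta),\qquad \hat B=\frac1n\sum_i\hat\varpi_i^2\,(gg^\top)(Z_i,\tilde\beta). \tag{3}$$

The pooled version plugs in pooled estimates $\tilde\beta$ and $\tilde\gamma$. The federated version plugs in federated estimates, or each data set's own.

For MLE and for a known propensity, $\hat M=0$. For MLE we also allow $\hat V=\hat A^{-1}$.

For an estimated propensity, $\hat M$ is a signed sum of one (ATE) or three (ATT) products $\hat C_r\hat V_\gamma\hat C_{r'}^\top$. The matrix $\hat V_\gamma$ is the inverse-Hessian or sandwich variance estimate for the propensity likelihood, and

$$\hat C_r=\frac1n\sum_i r\big(W_i,e(X_i,\tilde\gamma)\big)\,g(Z_i,\tilde\beta)\,\nabla_\gamma e(X_i,\tilde\gamma)^\top. \tag{4}$$

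The particular functions $r$ can be read from Table 1 of XKPSVA. We use only that $r(w,\cdot)$ is continuous on $(0,1)$.

## 4 Asymptotic Results

Theorems 1 and 2 correspond to the theorems with the same numbers in XKPSVA. Each of theirs also assumes either that certain information or variance matrices agree across data sets, or that the fractions $n_k/n$ have positive limits and a matrix bound holds. Neither alternative is needed here.

### 4.1 Maximum Likelihood Estimation

**Theorem 1 (Federated MLE).** *Let Assumption 1 hold and use unit weights. Then $\sqrt n(\hat\beta^{\rm fed}-\hat\beta^{\rm pool})\xrightarrow{p}0$, and*

$$\sqrt n\,(\hat V^{a})^{-1/2}(\hat\beta^{b}-\beta_0)\xrightarrow{d}\mathcal N(0,I_d)\qquad\text{for all }a,b\in\{\mathrm{fed},\mathrm{pool}\}. \tag{5}$$

Without weights, the proof makes little use of correct specification. This gives the following variant.

**Proposition 1 (Misspecified Model).** *In place of Assumption 1, suppose that $\ell$ is regular at $\beta^*$ and that each $\mathbb E_k(gg^\top)(Z,\beta^*)$ is positive definite. Then Theorem 1 holds at $\beta^*$ with the sandwich estimator $\hat A^{-1}\hat B\hat A^{-1}$.*

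### 4.2 Inverse Propensity-Weighted Maximum Likelihood Estimation

**Theorem 2 (Federated IPW-MLE).** *Let Assumptions 1 and 2 hold. Use ATE or ATT weights, with a known or estimated propensity. Then $\sqrt n(\hat\beta^{\rm fed}-\hat\beta^{\rm pool})\xrightarrow{p}0$, and all four limits in (5) hold.*

**Remark 2.** The proof shows that $\hat M\xrightarrow{p}0$. With a correct outcome model, the variance correction may therefore be kept or omitted, in agreement with Wooldridge (2007). If it is omitted, the theorem holds for any weights satisfying the claim in Step 1 of Appendix A.1. These include weights fitted nonparametrically from covariates and treatments that converge uniformly, however slowly, to a limit bounded away from zero and infinity.

For unstable models, data set $k$ has its own likelihood with parameter $P_k\beta\in S_k$. The matrix $P_k$ selects coordinates, and every coordinate is selected for some $k$. XKPSVA pad the local summaries with zeros. This replaces $\hat\beta_k$ and $\hat H_k$ in (1) by $P_k^\top\hat\beta_k$ and $P_k^\top\hat H_kP_k$. The variance components and the propensity model are padded in the same way.

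**Proposition 2 (Unstable Models).** *Suppose the assumptions of Theorem 1 or 2 hold on each data set at its subvector of $\beta_0$ and, for an estimated propensity, of $\gamma^*$. If $n_k/n\to p_k>0$ for all $k$, that theorem holds for the padded estimators.*

### 4.3 AIPW Estimation

XKPSVA also study augmented inverse propensity weighting (AIPW), for which we record a consequence of the above. Let $\theta=(\beta,\gamma)$ be fitted by unweighted MLE, and let $\phi(z,\theta)$ be the AIPW score. For the ATE, with $\mu_w$ the modeled outcome mean,

$$\phi=\mu_1-\mu_0+\frac{w(y-\mu_1)}{e}-\frac{(1-w)(y-\mu_0)}{1-e}.$$

Let $\hat\tau_k$ and $\hat\sigma_k^2$ be the sample mean and variance of the fitted scores in data set $k$.

- The *restricted* estimator uses $\hat\theta^{\rm fed}$ and averages the $\hat\tau_k$ with weights proportional to $n_k/\hat\sigma_k^2$. Its variance estimate is $n/\sum_k(n_k/\hat\sigma_k^2)$.
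- The *unrestricted* estimator uses separate local fits and weights $n_k/n$. Its variance estimate is $\sum_k n_k\hat\sigma_k^2/n$.

The pooled counterpart averages all scores, using $\hat\theta^{\rm pool}$ in the first case and separate fits in the second. Its variance estimate is $\sum_k n_k\hat\sigma_k^2/n$, computed from those scores.

**Proposition 3 (Federated AIPW).** *Suppose that on data set $k$ both log-likelihoods are regular at $\theta_k^*$. Suppose also that $\phi$ is continuously differentiable on a ball around $\theta_k^*$, on which $\mathbb E_k\sup(\phi^2+\|\nabla\phi\|)<\infty$. At $\theta_k^*$, put $\tau_k=\mathbb E_k\phi$ and $J_k=\mathbb E_k\nabla\phi$, and assume $\sigma_k^2=\operatorname{Var}_k\phi>0$. For the restricted estimator, assume that $\theta_k^*$, $\tau_k$, and $\sigma_k^2$ do not depend on $k$.*

*Then $\sqrt n(\hat\tau^{\rm fed}-\hat\tau^{\rm pool})\xrightarrow{p}0$. If every $J_k=0$, the four analogues of (5) also hold, with center $\bar\tau=\sum_k n_k\tau_k/n$.*

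For the ATE score, $J_k=0$ when both models are correct, because the derivatives of $\phi$ in $\mu_0$, $\mu_1$, and $e$ have mean zero given $X$.

**Remark 3.** We do not claim Theorem 3 of XKPSVA as printed, for two reasons. First, its center $\sum_kp_k\tau_k$ can differ from $\bar\tau$ by much more than $n^{-1/2}$. An example is $D=2$, $\tau_1=0$, $\tau_2=1$, and $n_2=\lfloor n/2+n^{3/4}\rfloor$.

Second, the variance of the score can be the wrong variance when only one model is correct. Let $Y\sim\mathcal N(1,1)$ be independent of $W\sim\mathrm{Bernoulli}(1/2)$. Fit a constant propensity and the outcome model $\mathcal N(0,\beta)$. AIPW is then the difference of the two arm means, with asymptotic variance $4$, whereas $\operatorname{Var}\phi=8$.

## 5 Conclusion

Under a regular, correctly specified outcome model, the error in the estimated weights multiplies conditionally independent, centered scores. It is therefore negligible as soon as the weights converge uniformly. What remains of federated IPW-MLE is the addition of independent local scores. IPW-MLE with a misspecified outcome model lies outside both this argument and the hypotheses of Theorem 2 of XKPSVA.

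## Appendix A Proofs

Every sequence of sample sizes has a subsequence along which $n_k/n\to p_k\in[0,1]$ for all $k$. The asserted limits do not involve the $p_k$, so it suffices to prove them along such subsequences. We assume this convergence throughout.

### A.1 Proof of Theorems 1 and 2

Let $\mathcal F$ be the $\sigma$-field generated by all covariates and treatments. Unless an argument is shown, $g$ and $h$ are evaluated at $\beta_0$, and $g_i=g(Z_i,\beta_0)$.

**Step 1: The weights converge.** We claim that the $\hat\varpi_i$ are $\mathcal F$-measurable and that

$$\varepsilon:=\max_i|\hat\varpi_i-\varpi_i|=o_p(1).$$

Here, on each data set, $\varpi_i$ is a fixed function of $(X_i,W_i)$ with values in $[c,1/c]$ for some $c>0$. This function is the same for the federated and pooled procedures.

Measurability is clear because the weights use no outcomes. For unit weights or a known propensity, take $\varpi_i=\hat\varpi_i$.

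Otherwise, Facts 1 and 2 show that the local propensity estimates converge to $\gamma^*$. So does the pooled one, since its limiting criterion is a convex combination of functions uniquely maximized at $\gamma^*$. By Fact 1, each local negative Hessian divided by $n_k$ has a positive definite limit. The matrix coefficients in (1) are thus $O_p(1)$ and sum to the identity, so $\hat\gamma^{\rm fed}\xrightarrow{p}\gamma^*$ too. Let $\varpi_i$ be (2) evaluated at $e(X_i,\gamma^*)$. By Assumption 2, (2) is Lipschitz in $\gamma$ near $\gamma^*$, uniformly in $(x,w)$. The claim follows.

**Step 2: The error in the weights is negligible.** Differentiating $\int f\,dy=1$ once and twice gives

$$\mathbb E_k[g\mid X,W]=0,\qquad \mathbb E_k[h\mid X,W]=\mathbb E_k[gg^\top\mid X,W]\succeq0. \tag{6}$$

Given $\mathcal F$, the weights are constants and the $g_i$ are independent with mean zero. Hence

$$\mathbb E\bigg[\Big\|\sum_{i\in I_k}(\hat\varpi_i-\varpi_i)g_i\Big\|^2\,\bigg|\,\mathcal F\bigg]\le\varepsilon^2\sum_{i\in I_k}\mathbb E\big[\|g_i\|^2\mid\mathcal F\big]=o_p(n_k), \tag{7}$$

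because the last sum has mean $n_k\mathbb E_k\|g\|^2$. The conditional Markov inequality yields

$$\sum_{i\in I_k}\hat\varpi_ig_i=U_k+o_p(\sqrt{n_k}),\qquad U_k:=\sum_{i\in I_k}\varpi_ig_i. \tag{8}$$

The $U_k$ are independent. By the central limit theorem, $U_k/\sqrt{n_k}\xrightarrow{d}\mathcal N(0,B_k)$, where $B_k=\mathbb E_k[\varpi^2gg^\top]$.

Fact 1 also remains valid with estimated weights. Indeed, for $j=1,2$, replacing $\hat\varpi_i^{\,j}$ by $\varpi_i^{\,j}$ in $n_k^{-1}\sum_{i\in I_k}\hat\varpi_i^{\,j}a(Z_i,\beta)$ changes it by at most

$$\max_i|\hat\varpi_i^{\,j}-\varpi_i^{\,j}|\cdot\frac1{n_k}\sum_{i\in I_k}\sup_\beta\|a(Z_i,\beta)\|=o_p(1).$$

**Step 3: One expansion covers the local and pooled fits.** Put $A_k=\mathbb E_k[\varpi h]$. By (6), $A_k\succeq c\,\mathbb E_kh\succ0$ and $B_k\succeq c^2\,\mathbb E_kh\succ0$. Thus $A=\sum_kp_kA_k$ and $B=\sum_kp_kB_k$ are positive definite.

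Put $Q_k(\beta)=\mathbb E_k[\varpi\,\ell(Z,\beta)]$. The mean of $\ell(Z,\beta_0)-\ell(Z,\beta)$ given $(X,W)$ is a Kullback–Leibler divergence, so it is nonnegative. Therefore

$$Q_k(\beta_0)-Q_k(\beta)\ge c\,\mathbb E_k[\ell(Z,\beta_0)-\ell(Z,\beta)]>0\qquad\text{for }\beta\ne\beta_0.$$

Let $G$ be either $\{k\}$ or $\{1,\dots,D\}$, and let $n_G$ be its number of observations. By Fact 1, $L_G/n_G$ converges uniformly to $Q_k$ or to $\sum_kp_kQ_k$. Fact 2 gives $\hat\beta_G\xrightarrow{p}\beta_0$.

With probability tending to one, $\hat\beta_G$ is then interior to the ball $N$. On this event $\nabla L_G(\hat\beta_G)=0$, so

$$\nabla L_G(\beta_0)=\bar H_G(\hat\beta_G-\beta_0),\qquad \bar H_G=-\int_0^1\nabla^2L_G\big(\beta_0+t(\hat\beta_G-\beta_0)\big)\,dt.$$

By Fact 1, $\bar H_G/n_G$ and $\hat H_G/n_G$ have the same invertible limit, namely $A_k$ or $A$. Hence $\hat H_G\bar H_G^{-1}\xrightarrow{p}I_d$. Using (8) and $U_k=O_p(\sqrt{n_k})$, we obtain

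$$\hat H_G(\hat\beta_G-\beta_0)=\sum_{k\in G}U_k+o_p(\sqrt{n_G}). \tag{9}$$

**Step 4: The expansion is additive.** Sum (9) over the singletons and use (1). This gives

$$\Big(\sum_k\hat H_k\Big)(\hat\beta^{\rm fed}-\beta_0)=\sum_kU_k+o_p(\sqrt n).$$

For the pooled fit, (9) has the same right side. In both equations, the matrix on the left divided by $n$ tends to $A$. Hence, for either $b\in\{\mathrm{fed},\mathrm{pool}\}$,

$$\sqrt n(\hat\beta^b-\beta_0)=A^{-1}\sum_k\sqrt{\frac{n_k}{n}}\,\frac{U_k}{\sqrt{n_k}}+o_p(1)\xrightarrow{d}\mathcal N(0,A^{-1}BA^{-1}). \tag{10}$$

The leading term does not depend on $b$, so $\sqrt n(\hat\beta^{\rm fed}-\hat\beta^{\rm pool})\xrightarrow{p}0$.

**Step 5: The variance estimates converge.** Every plug-in estimate in (3) and (4) has been shown to be consistent. Fact 1 therefore gives $\hat A\xrightarrow{p}A$ and $\hat B\xrightarrow{p}B$. For an estimated propensity, it also gives $\hat V_\gamma=O_p(1)$ and

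$$\hat C_r\xrightarrow{p}\sum_kp_k\,\mathbb E_k\big[r(W,e(X,\gamma^*))\,g\,\nabla_\gamma e(X,\gamma^*)^\top\big]=0.$$

The summands in (4) are dominated near $(\beta_0,\gamma^*)$ by a multiple of $\sup_N\|g\|$, and the limit vanishes by (6). Thus $\hat M\xrightarrow{p}0$, and both versions of (3) converge to $A^{-1}BA^{-1}\succ0$. With unit weights, (6) gives $A=B$, so $\hat A^{-1}$ has this limit as well. Slutsky's theorem and (10) give all four statements in (5). ∎

### A.2 Proof of Proposition 1

With unit weights, (8) is an identity. Dominated differentiation at the interior maximum gives $\mathbb E_kg(Z,\beta^*)=0$, so the central limit theorem applies to $U_k$. Uniqueness of the maximizer and positive definiteness of $A_k$ and $B_k$ are now hypotheses. The rest of Steps 3–5 applies at $\beta^*$, except for the equality $A=B$, which the sandwich estimator does not need. ∎

### A.3 Proof of Proposition 2

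The pooled fit maximizes over the compact set $\{\beta:P_k\beta\in S_k\text{ for all }k\}$, which has $\beta_0$ in its interior. Every $p_k$ is positive and every coordinate is selected. Hence $\sum_kp_kQ_k(P_k\beta)$ is uniquely maximized at $\beta_0$, and

$$A=\sum_kp_kP_k^\top A_kP_k,\qquad B=\sum_kp_kP_k^\top B_kP_k$$

are positive definite. Since $P_kP_k^\top$ is the identity,

$$P_k^\top\hat H_kP_k\,(P_k^\top\hat\beta_k-\beta_0)=P_k^\top\hat H_k(\hat\beta_k-P_k\beta_0).$$

The same observations for the propensity likelihood give the consistency needed in Step 1. Steps 2–5 then apply, with $P_k^\top U_k$ replacing $U_k$ in sums over data sets. ∎

### A.4 Proof of Proposition 3

The expansion (10) for unit weights requires only regularity, as Appendix A.2 shows. Positive definiteness of $B$ is used only for studentizing. Apply (10) to both likelihoods, with $D=1$ for separate fits. Each estimate $\tilde\theta$ used on data set $k$ then satisfies $\tilde\theta-\theta_k^*=O_p(n_k^{-1/2})$. Fact 1 and the mean value theorem give $\hat\sigma_k^2\xrightarrow{p}\sigma_k^2$ and

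$$\hat\tau_k=\frac1{n_k}\sum_{i\in I_k}\phi(Z_i,\theta_k^*)+J_k^\top(\tilde\theta-\theta_k^*)+o_p(n_k^{-1/2}). \tag{11}$$

In the unrestricted case, the federated and pooled estimators coincide.

In the restricted case, the normalized inverse variance weights are $(n_k/n)(1+o_p(1))$, and $\hat\tau_k-\bar\tau=O_p(n_k^{-1/2})$. Replacing these weights by $n_k/n$ therefore changes the estimator by $o_p(n^{-1/2})$. Averaging (11) and using $\hat\theta^{\rm fed}-\hat\theta^{\rm pool}=o_p(n^{-1/2})$ proves the equivalence.

If every $J_k=0$, averaging (11) gives $\sqrt n(\hat\tau^b-\bar\tau)\xrightarrow{d}\mathcal N(0,\sum_kp_k\sigma_k^2)$ for both $b$. Each variance estimate converges to $\sum_kp_k\sigma_k^2$, and Slutsky's theorem completes the proof. ∎
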